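\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}

\begin{document}
\title{A Short Proof for the Optimal One-Point Attack on Fairness-aware Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Jin and Lai on the worst data point that an attacker with bounded energy can insert into a fairness-aware regression problem. The theorem expresses the worst-case objective as the largest of four quadratic functions and names the attacks that reach it. The original proof determines, case by case, the sign of the fairness gap at each candidate attack. We show that this sign is never needed. For either group label, the objective is the larger of two affine functions of one scalar, and each affine function bounds it from below everywhere. The value and the optimal attacks then follow together, for both labels and without additional assumptions. The same argument identifies all optimal attacks.
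\end{abstract}

\section{Introduction} \label{sec:intro}
Regression models that inform decisions about people are often required to be about equally accurate on different groups. A common way to encourage this is to penalize the difference between the group losses \cite{williamson2019}. However, fair models can be damaged by corrupted data \cite{chang2020,van2021}, so it is useful to know exactly how far an attacker can raise the penalized loss.

Jin and Lai \cite{jin2022} answer this question for linear regression with two groups, where the attacker inserts one point of bounded energy and chooses its group label. Their main theorem \cite[Theorem 1]{jin2022} solves the attacker's problem in closed form for every regression coefficient. Their defense against this attack is built on that formula.

The apparent obstacle is the absolute value in the fairness penalty. Replacing it by either sign gives an upper bound at once. But the inserted point may change which group has the larger error, so it seems necessary to confirm that each candidate attack produces the sign for which it was designed. Most of the proof in \cite[Appendix A]{jin2022} is spent on this. For the first group label, it describes explicitly the set of coefficients on which one quadratic dominates the other, and separates three cases. In each case it estimates the gap to find its sign and then evaluates the objective. The second label is left to an analogous argument.

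We replace this entire analysis by one inequality. The expression obtained from either sign is a lower bound on the objective, \emph{whether or not the sign is the correct one}. Hence an attack that raises one such expression to the overall upper bound is optimal. The resulting proof uses only $|a|=\max\{a,-a\}$ and the Cauchy--Schwarz inequality.

Section~\ref{sec:related} reviews earlier work and the origin of the ideas used. Section~\ref{sec:one point} sets up the problem and states the theorem. Section~\ref{sec:numerical} works through a small example, and Section~\ref{sec:conclude} concludes. The complete proof is in Appendix~\ref{app:proof}.

\section{Related work} \label{sec:related}
\noindent\textbf{Attacks on fair learning and regression.} Poisoning attacks on fair classifiers are designed in \cite{chang2020,van2021}. For linear regression without a fairness term, \cite{li2020} finds in closed form the energy-constrained point that best manipulates a chosen coefficient.

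\noindent\textbf{Robust fair regression.} The closest work is \cite{jin2022}, to which the model and Theorem~\ref{thm:main} are due. Our upper bound is essentially the opening step of its proof, and the simplification lies in showing that the bound is attained. The same paper also exchanges two maxima in its Section IV, on the rank-one attack, but does not use this exchange to prove attainment in its Theorem 1. Our numbering and comparisons refer to the arXiv text; we have not compared it with the appendix of the journal version \cite{jin2023}. We are not aware of a proof by other authors.

\noindent\textbf{Worst cases of piecewise affine functions.} Maximizing a maximum of affine functions one piece at a time is standard in robust optimization. See Gorissen and den Hertog \cite[Sections 2 and 3.1]{gorissen2013}, who also credit Bienstock and \"Ozbay \cite{bienstock2008}. We claim no novelty for this device. Our contribution is to observe that, applied to the squared residual of the inserted point, it removes the sign analysis from the proof. No cited result is used in the argument.

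\section{Attack with one adversarial data point} \label{sec:one point}
This section recalls the model of \cite{jin2022} and states the solution of the attacker's problem.

\subsection{Problem formulation}
The clean data consist of $n$ samples with features in $\mathbb{R}^p$ and real responses. Group $1$ has $m$ samples and group $2$ has $n-m$, where $1\le m<n$. Let $\bm{X}_k$ and $\bm{y}_k$ be the feature matrix and response vector of group $k$. The attacker inserts a point $\tilde{\bm{x}}_0=[\bm{x}_0^T,y_0]^T\in\mathbb{R}^{p+1}$ with a label $G_0\in\{1,2\}$. Given a budget $\eta\ge0$, we call the attack \emph{feasible} if $\|\tilde{\bm{x}}_0\|_2\le\eta$.

For a regression coefficient $\bm{\beta}\in\mathbb{R}^p$, put $\bm{b}=[\bm{\beta}^T,-1]^T\neq\bm{0}$, and write the squared residuals as
\begin{align*}
R_k&=\|\bm{y}_k-\bm{X}_k\bm{\beta}\|_2^2,\qquad k=1,2,\\
t&=(y_0-\bm{x}_0^T\bm{\beta})^2=(\tilde{\bm{x}}_0^T\bm{b})^2.
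\end{align*}
After the insertion, the mean-squared errors of the two groups differ by
\begin{equation}
\Gamma=
\begin{cases}
\dfrac{R_1+t}{m+1}-\dfrac{R_2}{n-m}, & G_0=1,\\[3mm]
\dfrac{R_1}{m}-\dfrac{R_2+t}{n-m+1}, & G_0=2.
\end{cases}
\label{eq:gap}
\end{equation}
With a trade-off parameter $\lambda\ge0$, the objective is the overall mean-squared error plus the fairness penalty,
\begin{equation}
L=\frac{R_1+R_2+t}{n+1}+\lambda|\Gamma|. \label{eq:obj}
\end{equation}
The defender chooses $\bm{\beta}$ to minimize the maximum of $L$ over feasible attacks. Our concern is this inner maximum.

\subsection{Proposed method}
We treat the two labels and the two signs of $\Gamma$ together. Each of the four combinations has a name $\phi\in\{g_1,h_1,g_2,h_2\}$, a label $G_\phi$, and three weights:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|c|c}
\phi & G_\phi & C_\phi & D_\phi & w_\phi\\ \hline
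g_1 & 1 & \frac{1}{n+1}+\frac{\lambda}{m+1} & \frac{1}{n+1}-\frac{\lambda}{n-m} & C_{g_1}\\
h_1 & 1 & \frac{1}{n+1}-\frac{\lambda}{m+1} & \frac{1}{n+1}+\frac{\lambda}{n-m} & C_{h_1}\\
g_2 & 2 & \frac{1}{n+1}+\frac{\lambda}{m} & \frac{1}{n+1}-\frac{\lambda}{n-m+1} & D_{g_2}\\
h_2 & 2 & \frac{1}{n+1}-\frac{\lambda}{m} & \frac{1}{n+1}+\frac{\lambda}{n-m+1} & D_{h_2}
\end{array}
\]
Here $C_\phi$, $D_\phi$ and $w_\phi$ are the coefficients of $R_1$, $R_2$ and $t$ in \eqref{eq:obj} when $G_0=G_\phi$ and $|\Gamma|$ is replaced by $\Gamma$ (for $g_1,g_2$) or by $-\Gamma$ (for $h_1,h_2$). Define
\begin{equation}
\begin{split}
\phi(\bm{\beta})={}&C_\phi R_1+D_\phi R_2\\
&+\max\{0,w_\phi\}\,\eta^2(1+\|\bm{\beta}\|_2^2).
\end{split}
\label{eq:phi}
\end{equation}
Since $w_{g_1}>0$ and $w_{h_2}>0$, these are exactly the four functions in \cite{jin2022}.

\begin{thm}[Jin and Lai] \label{thm:main}
For every $\bm{\beta}\in\mathbb{R}^p$, the maximum of $L$ over all feasible attacks equals
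\[
M=\max\{g_1(\bm{\beta}),h_1(\bm{\beta}),g_2(\bm{\beta}),h_2(\bm{\beta})\}.
\]
Moreover, for each $\phi$ with $\phi(\bm{\beta})=M$, the maximum is attained by the label $G_0=G_\phi$ together with
\begin{itemize}
\item the point $\tilde{\bm{x}}_0=\eta\bm{b}/\|\bm{b}\|_2$, if $w_\phi\ge0$;
\item any feasible point $\tilde{\bm{x}}_0\perp\bm{b}$, if $w_\phi<0$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:proof}.
\end{IEEEproof}

\begin{rmk}
The statement contains the four attainment clauses of \cite[Theorem 1]{jin2022}, including ties. In their original order, they are the cases in which $M$ is reached by
\begin{enumerate}
\item $g_1$, or $h_1$ with $C_{h_1}\ge0$ (parallel point, $G_0=1$);
\item $h_1$ with $C_{h_1}<0$ (orthogonal point, $G_0=1$);
\item $h_2$, or $g_2$ with $D_{g_2}\ge0$ (parallel point, $G_0=2$);
\item $g_2$ with $D_{g_2}<0$ (orthogonal point, $G_0=2$).
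\end{enumerate}
These conditions are sufficient for optimality. Remark~\ref{rmk:all}, after the proof, gives a necessary and sufficient one.
\end{rmk}

\section{Numerical Results} \label{sec:numerical}
We illustrate both kinds of optimal attack with an example that can be checked by hand. Take $n=2$, $m=p=1$, $\lambda=\eta=1$, $\bm{\beta}=0$, and clean responses $y_1=0$ and $y_2\in\{1,2\}$. Then $R_1=0$ and $R_2\in\{1,4\}$, and \eqref{eq:phi} gives the following values, with $M$ in bold:
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|cccc}
R_2 & g_1 & h_1 & g_2 & h_2\\ \hline
1 & 1/6 & 4/3 & -1/6 & \mathbf{5/3}\\
4 & -11/6 & \mathbf{16/3} & -2/3 & 25/6
\end{array}
\]
For comparison, evaluating \eqref{eq:obj} directly on $0\le t\le1$ gives $L=\frac43R_2-\frac16t$ for $G_0=1$ and $L=\frac56(R_2+t)$ for $G_0=2$. When $R_2=1$, the best attack adds a badly fitted point ($t=1$) to group $2$. When $R_2=4$, it adds a perfectly fitted point ($t=0$) to group $1$. Both agree with Theorem~\ref{thm:main}. The negative entries cannot be values of $L$, which does no harm: only the largest entry of a row has to be attained.

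\section{Conclusion} \label{sec:conclude}
We have proved the theorem of Jin and Lai on the optimal one-point attack, with all of its attainment clauses, without determining the sign of the fairness gap or partitioning the space of regression coefficients. The argument also describes every optimal attack. The outer minimization and the rank-one attack in \cite{jin2022} are separate from this theorem and have not been treated here.

\appendices
\section{Proof of Theorem~\ref{thm:main}} \label{app:proof}
Fix $\bm{\beta}$, and let $\ell_\phi(t)=C_\phi R_1+D_\phi R_2+w_\phi t$. Substituting $\lambda|\Gamma|=\max\{\lambda\Gamma,-\lambda\Gamma\}$ and \eqref{eq:gap} into \eqref{eq:obj} gives
\begin{equation}
L=\max\{\ell_{g_k}(t),\ell_{h_k}(t)\}\quad\text{when }G_0=k. \label{eq:pieces}
\end{equation}
By the Cauchy--Schwarz inequality, every feasible point satisfies
\[
0\le t=(\tilde{\bm{x}}_0^T\bm{b})^2\le\eta^2(1+\|\bm{\beta}\|_2^2).
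\]
The left end is reached when $\tilde{\bm{x}}_0\perp\bm{b}$, and the right end when $\tilde{\bm{x}}_0=\eta\bm{b}/\|\bm{b}\|_2$. Comparing with \eqref{eq:phi}, we obtain for each $\phi$
\begin{equation}
\ell_\phi(t)\le\phi(\bm{\beta}), \label{eq:bound}
\end{equation}
with equality at the right end if $w_\phi\ge0$ and at the left end if $w_\phi<0$.

By \eqref{eq:pieces} and \eqref{eq:bound}, every feasible attack has $L\le M$. Now let $\phi(\bm{\beta})=M$, and take an attack that the theorem prescribes for $\phi$. Its label is $G_\phi$, so $\ell_\phi(t)$ is one of the two terms in \eqref{eq:pieces}, and its point gives equality in \eqref{eq:bound}. Therefore
\[
L\ge\ell_\phi(t)=\phi(\bm{\beta})=M.
\]
Thus the maximum equals $M$, and this attack attains it. \hfill$\blacksquare$

\begin{rmk} \label{rmk:all}
By \eqref{eq:pieces} and \eqref{eq:bound}, a feasible attack has $L=M$ if and only if $\ell_\phi(t)=\phi(\bm{\beta})=M$ for some $\phi$ with $G_\phi=G_0$. If $w_\phi>0$, the first equality means $\tilde{\bm{x}}_0=\pm\eta\bm{b}/\|\bm{b}\|_2$, by the equality case of Cauchy--Schwarz. If $w_\phi<0$, it means $\tilde{\bm{x}}_0\perp\bm{b}$. If $w_\phi=0$, it holds at every feasible point. This lists all optimal attacks.
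\end{rmk}

\end{document}
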